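# The Kalman Conjecture Holds for Time-Delayed Lur'e Models with Stable Linear Dynamics and Long Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman conjecture states that a Lur'e system is globally asymptotically stable if every linear gain between the extreme slopes of its nonlinearity is stabilizing. The conjecture is false in general. This paper shows that it is true for every asymptotically stable, strictly proper, rational SISO plant, in discrete or continuous time, if the loop contains a delay $d\ge 50n^{1/4}T$. Here $n$ is the order of the plant and $T$ is the sum of the suitably normalized time constants of its poles. If no time constant exceeds $\tau$, then the delay $50n^{5/4}\tau$ suffices. For all sufficiently large $n$, counterexamples with a saturation show that this bound is optimal up to a constant factor. The last result concerns continuous-time models with a washout filter and a bounded monotone nonlinearity that is steepest at the origin. For all delays above a plant-dependent bound, every gain outside the closure of the linear stability interval yields a nonconstant periodic solution.

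## I. Introduction

A basic question about a self-excited system is where its oscillations begin. Linearization gives the gain at which the equilibrium becomes unstable, but an oscillation can coexist with a stable equilibrium at a smaller gain.

Paredes, Islam, Kouba, and Bernstein [1] proposed a time-delayed Lur'e (TDL) model of self-excitation, consisting of asymptotically stable dynamics $G$, a delay, a washout filter $W$, and a saturation. In discrete time and for long delays, they showed that the stabilizing linear gains form an interval whose endpoints tend to $\pm1/\|GW\|_\infty$. They then used a describing function to argue that the model oscillates outside this interval. Conditions for a bounded, nonconvergent response were later proved in [2]. Neither paper excludes oscillations inside the interval, and [1] leaves the continuous-time model open.

Excluding oscillations inside the interval is an instance of the Kalman conjecture [3]. Without delay, the conjecture holds in continuous time up to order three and fails at order four [4], [5]. In discrete time, it fails at order two [6], [7]. With delay, it has been established for continuous-time plants that have no zeros and no resonant poles [8], and multipliers for resonant second-order plants are constructed in [9]. A third-order plant with delay that violates it in simulation is given in [10]. These positive results restrict either the order or the pole-zero pattern of the plant.

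The present paper needs neither restriction. It considers the model
$$x^+(t)=Ax(t)+B\phi(y(t)),\qquad y(t)=Cx(t-d).\tag{1}$$
In discrete time (DT), $x^+(t)=x(t+1)$ and $d\ge0$ is an integer. In continuous time (CT), $x^+=\dot x$ and $d\ge0$ is real. The matrix $A$ is asymptotically stable, and $(A,B,C)$ realizes a nonzero real SISO transfer function $H$ of order $n$. The TDL model is the case $H=GW$, $\phi=\alpha\,\mathrm{sat}$. Its bias-generation mechanism only shifts the equilibrium, because $W$ blocks constants.

The *time constant* of a pole $p$ is defined as
$$\frac{1+|p|}{1-|p|}\quad\text{(DT)},\qquad \frac{2}{|\operatorname{Re}p|}\quad\text{(CT)},$$
and $T$ denotes the sum of the $n$ time constants of $H$. The results are as follows.

1. If $d\ge50n^{1/4}T$, then the Kalman conjecture holds for (1), with global exponential stability (Theorem 3.4). The zeros of $H$ are arbitrary, and $\phi$ need not be odd, monotone, or bounded.
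2. Consider plants of order at most $n$ with time constants at most $\tau$. For all sufficiently large $n$, the delay beyond which they all satisfy the conjecture lies between $cn^{5/4}\tau$ and $50n^{5/4}\tau$, where $c>0$ is an absolute constant (Theorem 4.3).
3. In CT, assume that $H$ has zero DC gain and that the nonlinearity is bounded, monotone, and steepest at the origin. If $d$ exceeds a bound that depends only on $H$, then every gain outside the closed stability interval yields a nonconstant periodic solution (Theorem 5.1).

The small-gain theorem covers the stability interval except for end pieces of relative width $O(T^2/d^2)$. The onset of oscillation is decided in these pieces. The second result shows that they can contain oscillations even when $d/T$ is arbitrarily large.

The first result uses the multipliers of O'Shea, Zames, and Falb [11]–[13] and the homotopy argument of [14]. The new step is the construction of a multiplier for the entire stability interval. The counterexamples perturb a critical linear oscillation, as do the methods surveyed in [5], and they exploit harmonically related frequencies, as do the phase limitations in [7], [10]. Their waveform is built from Rudin–Shapiro polynomials [15]. The third result combines the new multiplier with the degree-theoretic treatment of describing functions in [16], [17]. Related existence results use passivity near a bifurcation [18] or the reappearance of a known periodic solution at longer delays [19].

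Section II treats the linear loop, and Sections III, IV, and V prove the three results in order.

An integral over time denotes a sum in DT. The frequency set $\Omega$ is $\mathbb R/2\pi\mathbb Z$ in DT and $\mathbb R$ in CT, and $\hat h(\omega)\triangleq\int h(t)e^{-\jmath\omega t}\,dt$. We write $H(\omega)$ for the frequency response and $H'$ for its derivative, so that $H(0)$ is the DC gain. Let $G_d$ denote $z^{-d}$ or $e^{-ds}$, let $L\triangleq G_dH$, and let $\mathbb U$ denote $\{|z|\ge1\}$ or $\{\operatorname{Re}s\ge0\}$.

A real number $k$ is a *stable gain* if $1-kL$ has no zeros in $\mathbb U$. By the Nyquist criterion, this holds if and only if $kL(\omega)$ avoids $1$ and has winding number zero about $1$. The function $\phi$ *has slopes in* $J$ if $\phi(0)=0$ and all of its difference quotients lie in $J$. We set $\mathrm{sat}(y)\triangleq\max\{-1,\min\{1,y\}\}$. For periodic signals, $\hat y_m$ is the $m$th Fourier coefficient and $\langle\cdot,\cdot\rangle$ is the mean of the product.

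## II. Time-Delayed Linear Feedback Model

This section gives a version of [1, Theorem 2.2] that is uniform in the zeros of $H$. We begin with a bound on the phase of a stable return difference.

**Lemma 2.1.** Let $H=P/D$ be proper, where $P$ may have complex coefficients and $D$ is a real, asymptotically stable polynomial whose roots have time constants with sum $T$. Let $k\in\mathbb C$, and assume that $1-kL$ is bounded away from zero on $\mathbb U$. Then, on $\Omega$,
$$\operatorname{Im}\frac{kL'}{1-kL}\le\frac{d+T}{2}.\tag{2}$$

**Proof.** Define $p^\#(z)\triangleq z^{\deg D}\,\overline{p(1/\bar z)}$ in DT and $p^\#(s)\triangleq\overline{p(-\bar s)}$ in CT. The function
$$\Theta\triangleq\frac{G_dD^\#-\bar kP^\#}{D(1-kL)}$$
is bounded and analytic on $\mathbb U$. On the boundary,
$$\Theta=G_d\,\frac{D^\#}{D}\,\frac{\overline{1-kL}}{1-kL},$$
which has magnitude 1. The maximum principle gives $|\Theta|\le1$ on $\mathbb U$, and the Cauchy–Riemann equations then give $(\arg\Theta)'\le0$.

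The group delay of each first-order factor of the allpass function $D^\#/D$ is at most the time constant of its pole. Hence $-d-T-2(\arg(1-kL))'\le0$, which is (2). $\square$

A $C^2$ function $H\colon\Omega\to\mathbb C$ is called *$(n,T)$-regular* if the following conditions hold:

- $H(-\omega)=\overline{H(\omega)}$, $\max|H|=1$, and, in CT, $H$ vanishes at infinity.
- $|H'|\le T$ and $|H''|\le2T^2$.
- For all $c>0$, the set $\{|H|>c\}$ has at most $n$ connected components.

The derivative bound in the next lemma is a form of Bernstein's inequality for rational functions [20].

**Lemma 2.2.** For the plant in (1), $H/\|H\|_\infty$ is $(n,T)$-regular.

**Proof.** Assume that $\|H\|_\infty=1$. Fix $\omega$ and $\zeta\in\mathbb C$ with $|\zeta|<\frac12$, and let $k=\zeta/(1+\zeta H(\omega))$. Then $|k|<1$, and Lemma 2.1 with $d=0$ gives $\operatorname{Im}(\zeta H'(\omega))\le T/2$. Thus $|H'|\le T$. Since $H'$ is the frequency response of a proper function with denominator $D^2$, the same argument gives $|H''|\le2T\cdot T$.

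Finally, unless it vanishes identically, $|P|^2-c^2|D|^2$ has at most $2n$ zeros on $\Omega$, counted with multiplicity. The set where it is positive thus has at most $n$ components. $\square$

For a regular function $H$, let $L(\omega)=e^{-\jmath d\omega}H(\omega)$, and let $1/a$ and $1/b$ be the smallest and largest real values of $L$.

**Lemma 2.3.** Let $H$ be $(n,T)$-regular, and assume that $\delta\triangleq T/d\le1/50$. Then the following statements hold:

*i*) Wherever $|H|\ge0.9$, $(\arg L)'\le-0.97d$.

*ii*) $a$ and $b$ are well defined, and $-a,b\in[1,1+11\delta^2]$.

**Proof.** Statement *i*) follows from $(\arg L)'\le-d+T/|H|$. To prove *ii*), let $|H(\omega_1)|=1$. Then $\operatorname{Re}[\overline{H(\omega_1)}H'(\omega_1)]=0$, so that, for $|\omega-\omega_1|\le3.24/d$,
$$|H(\omega)|\ge\operatorname{Re}[\overline{H(\omega_1)}H(\omega)]\ge1-10.5\delta^2\ge(1+11\delta^2)^{-1}.$$
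By *i*), $\arg L$ decreases by more than $2\pi$ on this interval. Hence $L$ takes both a positive and a negative value there. Since $|L|\le1$, *ii*) follows. $\square$

**Theorem 2.4.** Consider (1) with $d\ge50T$. Then the stable gains form an interval $(\alpha_{\rm l},\alpha_{\rm u})$, where $1/\alpha_{\rm l}$ and $1/\alpha_{\rm u}$ are the smallest and largest real values of $L(\omega)$. Furthermore,
$$-\alpha_{\rm l}\|H\|_\infty,\ \alpha_{\rm u}\|H\|_\infty\in[1,\,1+11T^2/d^2].$$

**Proof.** Assume that $\|H\|_\infty=1$. If $k\in(a,b)$, then $kL(\omega)$ avoids $[1,\infty)$, and thus $k$ is stable.

Conversely, let $k$ be stable. At a maximizer of $|H|$, we have $L'=-\jmath\nu L$, where $\nu\ge d-T$. If $|k|>1$, then (2) gives
$$(d-T)\frac{|k|}{|k|+1}\le\nu\operatorname{Re}\frac{kL}{kL-1}\le\frac{d+T}2.$$
Hence $|k|\le51/47$ in all cases. Therefore $|H|>0.9$ wherever $kL\in[1,\infty)$, and Lemma 2.3 implies that every crossing of this ray is clockwise. Since the winding number about $1$ is zero, there are no crossings, and thus $k\in(a,b)$. The bounds follow from Lemma 2.3. $\square$

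## III. Time-Delayed Lur'e Model with Long Delay

A *multiplier* is a function $M=1-\hat h$, where $h\ge0$ and $\gamma\triangleq1-\|h\|_1>0$. The function $h$ need not be causal. Note that $\operatorname{Re}M\ge\gamma$. The following lemma shows that a sufficiently small phase can be realized exactly.

**Lemma 3.1.** Let $\mu\colon\Omega\to\mathbb R$ be odd, Lipschitz, and compactly supported, and assume that $\|\mu\|_2\|\mu'\|_2<\frac14$, where the norms use Lebesgue measure. Then there exists a multiplier $M=\rho\,(1-\jmath\mu)$, where $\rho$ is a positive function.

**Proof.** Write $\jmath\mu=\hat g$, where $g$ is real and odd. For all $\lambda>0$, $\int_{t\ne0}(\lambda^2+t^2)^{-1}dt\le\pi/\lambda$ in both DT and CT. The Cauchy–Schwarz inequality, minimization over $\lambda$, and Parseval's identity give Carlson's inequality
$$\|g\|_1^2\le2\pi\|g\|_2\|tg\|_2=\|\mu\|_2\|\mu'\|_2<\tfrac14.$$
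Hence $f\mapsto g-g*|f|$ is a contraction on the real, odd, integrable functions. Its fixed point satisfies $\|f\|_1\le\|g\|_1/(1-\|g\|_1)<1$.

Let $h=|f|+f$ and $\rho=1-\widehat{|f|}$. Then $h\ge0$ and $\|h\|_1=\|f\|_1<1$. Since $|f|$ is even, $\rho$ is real and positive. Finally, $\hat f=\jmath\mu\rho$, so that $1-\hat h=\rho(1-\jmath\mu)$. $\square$

The next result is the main step. The required phase has size $O(\delta^2)$ and is needed only on $O(n)$ frequency intervals of length $O(1/d)$. Lemma 3.1 therefore applies when $n\delta^4$ is small.

**Proposition 3.2.** Let $H$ be $(n,T)$-regular, and let $d\ge50n^{1/4}T$. Then there exists a multiplier $M$ such that, on $\Omega$,
$$\operatorname{Re}\big[M(1-bL)\overline{(1-aL)}\big]\ge0\tag{3}$$
and, for all $k\in[0,b]$,
$$\operatorname{Re}[M(1-kL)]\ge0.\tag{4}$$

**Proof.** In this proof, lengths and derivatives refer to $\theta=d\omega$. This rescaling does not change $\|\mu\|_2\|\mu'\|_2$. With $\delta=T/d$, we have $|H'|\le\delta$, $|H''|\le2\delta^2$, and $|L''|\le1.041$. Let $\kappa\triangleq\max\{-a,b\}\le1+11\delta^2$, and write $(1-bL)\overline{(1-aL)}=X+\jmath Y$, where
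$$X=1+ab|H|^2-(a+b)\operatorname{Re}L,\qquad Y=-(b-a)\operatorname{Im}L.$$
We construct $\mu$ as in Lemma 3.1 such that $X+\mu Y\ge0$, which implies (3).

*Step 1: The set $\mathcal B\triangleq\{X<0\}$.* The inequality $X\ge0$ holds exactly when $L$ lies in the closed disk with diameter $[1/a,1/b]$. Hence $X\ge0$ at every zero of $Y$, and
$$\mathcal B\subseteq\mathcal E\triangleq\{|H|>1/\kappa\}.$$
On $\mathcal E$, $L$ avoids the positive real axis if $\kappa=b$ and the negative real axis if $\kappa=-a$. By Lemma 2.3, each of the at most $n$ components of $\mathcal E$ thus has length at most $2\pi/0.97<6.5$.

As a function of $L$ in the closed unit disk, $X$ is concave, and on the unit circle it is affine in $\operatorname{Re}L$. Its minimum is therefore attained at $L=1$ or $L=-1$, which gives $X\ge1-\kappa^2\ge-23\delta^2$. Since $|a+b|\le11\delta^2$,
$$|X''|\le6\kappa^2\delta^2+1.041\cdot11\delta^2\le18\delta^2.$$
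For $\theta\in\mathcal B$ and all real $t$, it follows that $-23\delta^2\le X'(\theta)t+9\delta^2t^2$. Hence
$$|X'|\le29\delta^2\quad\text{on }\mathcal B.\tag{5}$$

*Step 2: Local solutions.* Within distance $5/3$ of $\mathcal B$, we have $|H|\ge0.96$. Since $0.97\cdot\frac{10}3>\pi$, each point of $\mathcal B$ is within $5/3$ of a zero of $Y$. Let $\theta_i$ denote the zeros of $Y$ that are within $5/3$ of a point of $\mathcal B$. Since $L(\theta_i)$ is real and $|L(\theta_i+t)-e^{-\jmath t}L(\theta_i)|\le\delta|t|$,
$$|Y(\theta_i+t)|\ge2(0.96|\sin t|-0.02|t|)\ge0.83|t|,\qquad|t|\le2.\tag{6}$$
In particular, the points $\theta_i$ are more than 2 apart.

For $|t|\le2$, define the divided differences
$$\tilde X(t)\triangleq\int_0^1X'(\theta_i+rt)\,dr,\qquad\tilde Y(t)\triangleq\int_0^1Y'(\theta_i+rt)\,dr,$$
and let $\mu_i(\theta_i+t)\triangleq-\tilde X(t)/\tilde Y(t)$. Then
$$X+\mu_iY=X(\theta_i)\ge0.\tag{7}$$
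By (5), (6), and the bounds on $X''$ and $L''$,
$$|\tilde X|\le(29+18\cdot\tfrac{11}3)\delta^2=95\delta^2,\quad|\tilde X'|\le9\delta^2,\quad|\tilde Y|\ge0.83,\quad|\tilde Y'|\le1.05.$$
Therefore $|\mu_i|\le115\delta^2$ and $|\mu_i'|\le160\delta^2$.

*Step 3: Gluing.* Let $\chi_i$ equal 1 for $|\theta-\theta_i|\le5/3$, equal 0 for $|\theta-\theta_i|\ge2$, and be affine in between. Define
$$\lambda_i\triangleq\frac{\chi_i}{\max\{1,\sum_l\chi_l\}},\qquad\mu\triangleq\sum_i\lambda_i\mu_i.$$
Then $\sum_i\lambda_i\le1$, with equality on $\mathcal B$. Hence (7) gives
$$X+\mu Y=\sum_i\lambda_iX(\theta_i)+\Big(1-\sum_i\lambda_i\Big)X\ge0.$$
Since $X$ is even and $Y$ is odd, $\mu$ is odd. At each point, at most two of the $\chi_i$ are nonzero, and $|\lambda_i'|\le3$ almost everywhere. Thus
$$|\mu|\le115\delta^2,\qquad|\mu'|\le(6\cdot115+160)\delta^2=850\delta^2.$$
The support of $\mu$ is within $11/3$ of $\mathcal E$, so its measure is at most $14n$. Consequently,
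$$\|\mu\|_2\|\mu'\|_2\le14\cdot115\cdot850\,n\delta^4\le\frac{1368500}{50^4}<\frac14,$$
and Lemma 3.1 yields (3).

Finally, the identity $(b-a)(1-bL)=b(X+\jmath Y)-a|1-bL|^2$ gives (4) for $k=b$. Since (4) holds for $k=0$ and is affine in $k$, it holds on $[0,b]$. $\square$

The next lemma is the classical multiplier inequality [11]–[13].

**Lemma 3.3.** Let $\psi_1,\psi_2$ be nondecreasing Lipschitz functions that vanish at 0, let $y$ be either square integrable or continuous and periodic, and let $v=\psi_1(y)$ and $w=\psi_2(y)$. Then, for every multiplier $1-\hat h$,
$$\langle v-h*v,w\rangle\ge\gamma\langle v,w\rangle.$$

**Proof.** The function $V(p)\triangleq\int_0^p\psi_2\,d\psi_1$ satisfies $V(q)-V(p)\ge\psi_2(p)(\psi_1(q)-\psi_1(p))$. Setting $p=y(t)$ and $q=y(t-r)$ and integrating over $t$ gives $\langle v(\cdot-r),w\rangle\le\langle v,w\rangle$. Now multiply by $h(r)$ and integrate over $r$. $\square$

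Let $\|x_t\|$ denote the maximum of $|x|$ on $[t-d,t]$.

**Theorem 3.4.** Consider (1) in DT or CT, and assume that
$$d\ge50\,n^{1/4}\,T.$$
If $\phi$ has slopes in a compact interval of stable gains, then the origin is globally exponentially stable.

**Proof.** By rescaling $\phi$, assume that $\|H\|_\infty=1$. By Theorem 2.4, there exists $\varepsilon>0$ such that, for all $\lambda\in[0,1]$, $\lambda\phi$ has slopes in $[a+\varepsilon,b-\varepsilon]$. For square-integrable $r$, consider
$$y=Lu+r,\qquad u=\lambda\phi(y),\tag{8}$$
where all signals vanish for $t<0$ and $L$ acts by convolution. Since $d>0$, (8) has a unique locally square-integrable solution, which depends causally on $r$. The constants $c_i$ below do not depend on $\lambda$, $r$, or the initial condition.

First, assume that $y$ is square integrable, and let
$$v=by-u=-(1-bL)u+br,\qquad w=u-ay=(1-aL)u-ar.$$
Then $vw\ge\varepsilon^2y^2$. Lemma 3.3, Parseval's identity, and (3) give
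$$\gamma\varepsilon^2\|y\|_2^2\le\langle v-h*v,w\rangle\le c_1\|r\|_2(\|y\|_2+\|r\|_2).$$
Hence $\|y\|_2\le c_2\|r\|_2$.

Next, assume that, for some $\lambda$, the solution is square integrable for every $r$. This is true for $\lambda=0$. The solution $y$ for another value $\lambda'$ solves (8) for $\lambda$ with input $r+(\lambda'-\lambda)L\phi(y)$. By causality, its norm on $[0,t]$ satisfies
$$\|y\|_{2,[0,t]}\le c_2\|r\|_2+c_3|\lambda'-\lambda|\,\|y\|_{2,[0,t]}.$$
Thus $y$ is square integrable if $c_3|\lambda'-\lambda|\le\frac12$. Finitely many such steps reach $\lambda=1$.

A solution of (1) satisfies (8) with $\lambda=1$ and $\|r\|_2\le c_4\|x_0\|$. Since $A$ is asymptotically stable, the 2-norms of $x$ and, in CT, of $\dot x$ are bounded by a multiple of $\|x_0\|$. Therefore
$$\sup_{t\ge0}\|x_t\|^2+\int_0^\infty\|x_t\|^2dt\le c_5\|x_0\|^2.$$
By time invariance, $\|x_t\|^2\le c_5\|x_{t'}\|^2$ for $t'\le t$. Integrating over $t'$ gives $t\|x_t\|^2\le c_5^2\|x_0\|^2$. The norm of every solution is thus halved in a fixed time, which implies exponential stability. $\square$

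**Example 3.5.** Consider the TDL model of [1] with $G=1/z$ and $\phi=\alpha\,\mathrm{sat}$. Then $H=(z-1)/z^2$, $n=T=2$, and
$$L(\omega)=2\jmath\sin(\omega/2)\,e^{-\jmath(d+3/2)\omega}.$$
For all even $d\ge120$, Theorems 2.4 and 3.4 imply that the origin is globally exponentially stable if and only if
$$-\frac12<\alpha<\frac12\sec\frac{\pi}{2d+3}.$$
The upper endpoint corresponds to $\omega=\frac{2d+1}{2d+3}\pi$, where $(\operatorname{Re}L)'\ne0$. The circle criterion therefore does not reach this endpoint for any such $d$. $\diamond$

## IV. Time-Delayed Lur'e Model with Shorter Delay

This section shows that the factor $n^{1/4}$ cannot be improved. We construct a critical linear loop with $N$ undamped harmonics and an oscillation that touches the saturation level once per period. A small perturbation then stabilizes the linear loop while preserving a nearby nonlinear oscillation.

**Lemma 4.1.** Let $N\ge32$ be a power of 2. Then there exist real numbers $\sigma_m$ with $|\sigma_m|\ge\frac12$ such that
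$$f(t)\triangleq\frac1N\sum_{m=1}^N\cos mt+\frac1{200\sqrt N}\sum_{m=1}^N\sigma_m\sin mt$$
satisfies $f(0)=1$ and $|f(t)|<1$ for $0<|t|\le\pi$.

**Proof.** By the Rudin–Shapiro construction [15], there exist $r_m\in\{-1,1\}$ such that $|\sum_{m=1}^Nr_me^{\jmath mt}|\le\sqrt{2N}$ for all $t$. Bernstein's inequality implies that $\lambda\triangleq\sum mr_m/\sum m$ satisfies $|\lambda|\le2\sqrt{2/N}\le\frac12$.

Let $\sigma_m=r_m-\lambda$ and $S(t)=\sum\sigma_m\sin mt$. Then $|S|\le5\sqrt N$ and $S(0)=S'(0)=0$. Bernstein's inequality for $S''$ thus gives
$$|S(t)|\le5\sqrt N\min\{1,N^2t^2\}.$$

Next, let $E(t)=\frac1N\sum\cos mt$. For $|t|\le\pi/N$, we have $-\frac12\le E(t)\le1-\frac{2}{3\pi^2}N^2t^2$. For $\pi/N\le|t|\le\pi$, the formula for the Dirichlet kernel gives $|E(t)|\le\frac12+\frac1{2N}$. Hence $|E(t)|\le1-\frac1{20}\min\{1,N^2t^2\}$, and thus $|f(t)|\le1-\frac1{40}\min\{1,N^2t^2\}$. $\square$

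For an integer $K\ge2$, define the scaled Fejér kernel
$$\Phi(\theta)\triangleq\left(\frac{\sin(\theta/2)}{K\sin(\theta/(2K))}\right)^2.$$

**Lemma 4.2.** There exist an integer $\Gamma\ge1$ and $\varepsilon_0\in(0,\frac1{48})$ such that, for all $K\ge2$ and all nodes $\vartheta_i\in\mathbb R/2\pi\mathbb Z$ that are at least $\Gamma/K$ apart, the following statements hold:

*i*) There is a unique linear combination $Q(\vartheta)$ of the functions $\Phi(K(\vartheta-\vartheta_i))$ and $\Phi'(K(\vartheta-\vartheta_i))$ with prescribed values and derivatives at the nodes. It is a trigonometric polynomial of degree less than $K$.

*ii*) Let $Q(\vartheta_i)=\zeta_i$ and $Q'(\vartheta_i)=K\varepsilon_i\zeta_i$, where $|\zeta_i|\in\{0,1\}$, $\varepsilon_i$ is real, and $|\varepsilon_i|\le\varepsilon\le\varepsilon_0$. Consider the arcs $|\vartheta-\vartheta_i|\le24\varepsilon/K$ for which $\zeta_i\ne0$. Then $|Q|<1$ outside these arcs, and $|Q'/Q|\le K/2$ on them.

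**Proof.** We use the variable $\theta=K\vartheta$. All constants are independent of $K$ and the nodes. The kernel satisfies $\Phi(0)=1$, $\Phi'(0)=0$, and $\Phi''(0)=-(1-K^{-2})/6$. On $|\theta|\le\pi K$, $\Phi$ and its first three derivatives are $O(1/(1+\theta^2))$, and $0\le\Phi\le1-c_1\min\{1,\theta^2\}$, where $c_1>0$.

Use the basis $\Phi(\theta-\theta_i)$, $\Phi'(\theta-\theta_i)/\Phi''(0)$. In the maximum norm, the map from coefficients to interpolation data is then $I+O(\Gamma^{-2})$. This proves *i*) for large $\Gamma$.

For the data in *ii*), on the set of points whose nearest node is $\theta_i$,
$$Q=\zeta_i\Phi(\theta-\theta_i)+O(\varepsilon+\Gamma^{-2})$$
in the $C^2$ norm. Fix $r>0$ such that $\Phi\ge\frac12$, $|\Phi'/\Phi|\le\frac14$, and $(\Phi^2)''\le-\frac15$ on $[-r,r]$. Choose $\Gamma$ large and $\varepsilon_0<r/24$ small. Then $|Q|<1$ except within distance $r$ of a node with $\zeta_i\ne0$, and there $|Q'/Q|\le\frac12$ and $(|Q|^2)''\le-\frac16$. At distance $t\le r$ from such a node,
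$$|Q|^2\le1+2\varepsilon t-t^2/12,$$
which is less than 1 if $t>24\varepsilon$. $\square$

**Theorem 4.3.** There exist absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\tau\ge1$ in DT or $\tau>0$ in CT, and let the delay satisfy
$$0\le d\le c\,n^{5/4}\tau.$$
Then there exists an asymptotically stable, strictly proper $H$ of order at most $n$, with zero DC gain and with time constants at most $\tau$, such that the following statements hold:

*i*) Every $k\in[-1,1]$ is a stable gain.

*ii*) The model (1) with $\phi=\mathrm{sat}$ has a nonconstant periodic solution.

**Proof.** Let $N$ be the largest power of 2 such that $K\triangleq4\Gamma N$ satisfies $2K\le n$. Then $n<4K$. Define
$$\bar\nu\triangleq N^{1/4}/60,\qquad\varepsilon\triangleq1/(8\bar\nu).$$
Choose $c$ small and $n_0$ large so that $N\ge32$, $\varepsilon\le\varepsilon_0$, and $2+8cn^{1/4}\le\bar\nu$. Let $f$ and $\sigma_m$ be given by Lemma 4.1.

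*Step 1: A critical linear loop.* Define the allpass function
$$R=\frac{1-pz}{z-p},\quad p=\frac{\tau-1}{\tau+1}\quad\text{(DT)},\qquad R=\frac{2-\tau s}{2+\tau s}\quad\text{(CT)}.$$
Its pole has time constant $\tau$. Write $R(\omega)=e^{-\jmath\vartheta(\omega)}$, where $\vartheta(0)=0$. Then $\tau/\vartheta'$ equals $\cos^2\frac\omega2+\tau^2\sin^2\frac\omega2$ in DT and $1+\tau^2\omega^2/4$ in CT. Hence $\vartheta$ maps $\Omega$ injectively into the circle, and
$$\tau/2\le\vartheta'(\omega)\le\tau,\qquad|\omega|\le2/\tau.\tag{9}$$

Let $\omega_0=2\pi/\lceil2\pi N\tau\rceil$ in DT and $\omega_0=1/(N\tau)$ in CT. By (9), the nodes $\vartheta_m\triangleq\vartheta(m\omega_0)$, $|m|\le N$, lie in $[-1,1]$ and are at least $1/(4N)=\Gamma/K$ apart. We also take $\pi$ as a node.

Let $d'=d+1$ in DT and $d'=d$ in CT. For $1\le m\le N$, apply Lemma 4.2 with
$$\zeta_m=e^{\jmath(d'm\omega_0+K\vartheta_m)},\quad\varepsilon_m=-\varepsilon\operatorname{sign}\sigma_m,\quad\zeta_{-m}=\bar\zeta_m,\quad\varepsilon_{-m}=-\varepsilon_m,$$
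and with zero data at $0$ and $\pi$. Uniqueness gives $Q(-\vartheta)=\overline{Q(\vartheta)}$. Thus $e^{-\jmath K\vartheta}Q(\vartheta)$ is a real polynomial in $R$ of degree less than $2K$. Let $H$ be this polynomial in CT and its product with $1/z$ in DT.

The plant $H$ has order at most $n$ and time constants at most $\tau$. Its DC gain is zero because $Q(0)=0$, and it is strictly proper in CT because $Q(\pi)=0$. Furthermore,
$$L=e^{-\jmath(d'\omega+K\vartheta)}Q(\vartheta),\qquad L(\pm m\omega_0)=1\quad(1\le m\le N).$$

The arcs in Lemma 4.2 lie in the range covered by (9). On these arcs, write the derivative of $\arg L$ with respect to $\vartheta$ as $-K\nu$. Then
$$\tfrac12\le\nu\le\tfrac32+\frac{2d'}{K\tau}\le2+8cn^{1/4}\le\bar\nu.$$
On each arc, $\arg L$ is thus strictly decreasing and $|\arg L|\le24\varepsilon\bar\nu=3<\pi$. Outside the arcs, $|L|<1$. Therefore $L$ meets $(-\infty,-1]\cup[1,\infty)$ only at $\pm\omega_0,\dots,\pm N\omega_0$. At $m\omega_0$, the derivative of $L$ with respect to $\vartheta$ is $K(\varepsilon_m-\jmath\nu_m)$, where $\nu_m$ is the value of $\nu$ there.

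*Step 2: Perturbation of the plant.* From now on, $n$, $\tau$, and $d$ are fixed, and implied constants may depend on them. For small $\xi\in\mathbb C^N$, replace the value $\zeta_m$ by $\zeta_m/(1-\xi_m)$ and the value $\zeta_{-m}$ by the conjugate, and keep all other interpolation data. The resulting plant $H_\xi$ has the same structural properties as $H$, and its loop transfer function satisfies
$$L_\xi(m\omega_0)=\frac1{1-\xi_m}.$$

By the implicit function theorem, $L_\xi$ is real at exactly one point in a fixed small neighborhood of $m\omega_0$. Its value at that point is
$$1+\operatorname{Re}\xi_m+\frac{\varepsilon_m}{\nu_m}\operatorname{Im}\xi_m+O(|\xi|^2).\tag{10}$$
Since $L_\xi\to L$ uniformly as $\xi\to0$, all real values of $L_\xi$ outside these neighborhoods and their reflections lie in $(-1,1)$. Hence *i*) holds for $H_\xi$ if $\xi$ is small and the $N$ values (10) are less than 1.

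*Step 3: A periodic solution.* Rescale time by $\omega_0$, so that the period is $2\pi$. In DT, time ranges over $2\pi/\omega_0>2N$ equally spaced points of the circle, and harmonics are taken modulo this number. Let $\mathcal J\triangleq\{\pm1,\dots,\pm N\}$.

We seek $y=\beta f+q$, where $\beta$ is real, and we let $v=y-\mathrm{sat}(y)$. The loop equations $\hat y_m=L_\xi(m\omega_0)(\hat y_m-\hat v_m)$ hold if
$$\xi_m=\frac{\hat v_m}{\beta\hat f_m}\quad(1\le m\le N),\qquad q=\mathcal K_\xi v\triangleq\sum_{m\notin\mathcal J}\frac{L_\xi(m\omega_0)}{L_\xi(m\omega_0)-1}\hat v_me^{\jmath mt}.\tag{11}$$
By Step 1 and strict properness, the fractions defining $\mathcal K_\xi$ are $O(1/(1+|m|))$, uniformly for small $\xi$. Thus $\mathcal K_\xi$ is a compact operator from the square-integrable functions to the continuous functions, and it depends continuously on $\xi$. Let $\eta>0$ be small.

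In CT, let $\beta=1+\eta$, and consider all $\xi$ and real continuous $q$ such that $|\xi|\le\eta$ and $\|q\|_\infty\le\eta/2$. Lemma 4.1 implies that $0\le v\le3\eta/2$, that $v(0)>0$, and that the support of $v$ shrinks to $\{0\}$ as $\eta\to0$, uniformly in $q$. Hence $\|v\|_2=o(\eta)$. The right-hand sides of (11) therefore define a continuous compact map of this set into itself, and Schauder's theorem gives a solution.

In DT, let $v$ equal $\eta$ at $t=0$ and zero elsewhere, and set $q=\mathcal K_\xi v$ and $\beta=1+\eta-q(0)$. Then $y(0)=1+\eta$ and $y=f+O(\eta)$, so that $|y|<1$ at the remaining points. Thus $v=y-\mathrm{sat}(y)$, as required. The right-hand side of the first equation in (11) is $O(\eta)$, and Brouwer's theorem gives a solution with $|\xi|\le\sqrt\eta$.

In both cases, $y$ is nonconstant, which proves *ii*) for $H_\xi$.

*Step 4: Linear stability.* In both cases, $v$ is nonnegative and nonzero, and it concentrates at $t=0$. Hence, as $\eta\to0$,
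$$\xi_m=(1+o(1))\,\hat v_0/\hat f_m,\qquad0<\hat v_0\to0.$$
The number $1/\hat f_m$ is a positive multiple of $\frac1N+\jmath\frac{\sigma_m}{200\sqrt N}$. Furthermore,
$$\frac1N+\frac{\varepsilon_m}{\nu_m}\,\frac{\sigma_m}{200\sqrt N}\le\frac1N-\frac1{8\bar\nu^2}\,\frac1{400\sqrt N}=-\frac1{8N}.$$
For small $\eta$, every value (10) is therefore less than 1, which proves *i*). $\square$

If all time constants are at most $\tau$, then $T\le n\tau$. Theorems 3.4 and 4.3 thus determine the required delay up to a constant factor, in both $n$ and $\tau$. The constants have not been optimized, and the value of $n_0$ given by the proof is very large.

## V. Continuous-Time Lur'e Model Outside the Stability Interval

A *sigmoid* is a bounded function $\mathcal N$ that has slopes in $[0,1]$ and satisfies $\mathcal N'(0)=1$. Examples are sat, tanh, and atan. A sigmoid need not be odd.

**Theorem 5.1.** Consider (1) in CT, and assume that $H(0)=0$. Then there exists $\bar d$, depending only on $H$, such that, for all $d\ge\bar d$, all sigmoids $\mathcal N$, and $\phi=\alpha\mathcal N$, the following statements hold:

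*i*) If $\alpha\in(\alpha_{\rm l},\alpha_{\rm u})$, then the origin is globally exponentially stable.

*ii*) If $\alpha\notin[\alpha_{\rm l},\alpha_{\rm u}]$, then (1) has a nonconstant periodic solution.

**Proof.** Statement *i*) follows from Theorem 3.4. To prove *ii*), replace $H$ by $-H$ if necessary so that $\alpha>\alpha_{\rm u}$, and let $\Lambda\triangleq\alpha L$. Every lower bound imposed on $d$ below depends only on $H$.

*Step 1: The frequency interval.* The set of $\omega>0$ such that $\Lambda(\omega)\in(1,\infty)$ is nonempty and bounded. It is finite because $\operatorname{Im}L$ is real analytic and not identically zero. Let $\omega_*$ be its largest element.

Fix a compact interval $I_0$ of positive length to the right of all real zeros of $H(\omega)$, and let $m_0=\min_{I_0}|H|>0$. For large $d$, $L$ takes a positive value on $I_0$. If $\alpha m_0>1$, then $\omega_*\ge\min I_0$. Otherwise, $|H(\omega_*)|>m_0$. In both cases, the distance from $\omega_*$ to the real zeros of $H(\omega)$ is at least a constant $c_1>0$ that depends only on $H$. In particular, $\omega_*\ge c_1$.

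The ratio $H'/H$ is bounded at distance at least $c_1/2$ from these zeros. For large $d$, there is thus an interval $I=[\omega_-,\omega_+]$ such that $2\omega_-\ge\frac32\omega_*$, $\Lambda\ne0$ on $I$, and $\arg\Lambda$ has negative derivative on $I$, with the values $\pi,0,-\pi$ at $\omega_-,\omega_*,\omega_+$. Note that $\Lambda\ne1$ on $I$.

*Step 2: A multiplier for the higher harmonics.* Fix an even, piecewise polynomial $C^2$ function $\chi\colon\mathbb R\to[0,1]$ that equals 0 on $[-1,1]$ and 1 outside $(-\frac32,\frac32)$. Let $H_*(\omega)\triangleq\chi(\omega/\omega_*)H(\omega)$. If $H$ has relative degree $\ell$, then, uniformly for $\omega_*\ge c_1$,
$$\|H_*\|_\infty\ge c_2\omega_*^{-\ell},\qquad|H_*'|+|H_*''|\le c_3\omega_*^{-\ell},$$
where $c_2,c_3>0$. In addition, $|H_*|^2$ is piecewise rational with a bounded number of pieces of bounded degree. Hence $H_*/\|H_*\|_\infty$ is $(n_*,T_*)$-regular, where $n_*$ and $T_*$ depend only on $H$.

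For large $d$, Proposition 3.2 applies to this function. By the choice of $\omega_*$, $\chi(\omega/\omega_*)\Lambda(\omega)$ avoids $(1,\infty)$, and thus $k=\alpha\|H_*\|_\infty$ lies in the corresponding interval $[0,b]$. By (4), there is a multiplier $M$ such that
$$\operatorname{Re}[M(\omega)(1-\Lambda(\omega))]\ge0,\qquad|\omega|\ge\tfrac32\omega_*.\tag{12}$$
This inequality also holds at $\omega=0$, since $\Lambda(0)=0$.

*Step 3: A priori bounds.* For $\omega\in I$ and $\lambda\in[0,1]$, consider real, continuous, $2\pi$-periodic solutions $y$ of
$$u=\mathcal N(y),\qquad\hat y_1=\Lambda(\omega)\hat u_1,\qquad\hat y_m=\lambda\Lambda(m\omega)\hat u_m\quad(m\ne\pm1).\tag{13}$$
For $\lambda=1$, $y(\omega t)$ is the output of a periodic solution of (1). Since $\mathcal N$ is bounded and $\Lambda(m\omega)=O(1/|m|)$, the solutions $(y,\omega,\lambda)$ form a compact set, where $y$ carries the maximum norm.

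Let $v=y-u$. Then $vu\ge0$, and Lemma 3.3 and (12) give
$$\gamma\langle v,u\rangle+\gamma(1-\lambda)\sum_{m\ne\pm1}|\hat u_m|^2\le2\operatorname{Re}[M(\omega)(\Lambda(\omega)-1)]\,|\hat u_1|^2.\tag{14}$$
Let $\lambda<1$ and $y\ne0$. Then (14) has three consequences.

- $\hat y_1\ne0$. Otherwise $\hat u_1=0$, so that (14) gives $u=0$ and thus $y=0$.
- $\omega\ne\omega_\pm$. At these frequencies, $\Lambda<0$, so that the right-hand side of (14) would be negative.
- $\|y\|_\infty\ge c_4$, where $c_4>0$ is independent of $\omega$ and $\lambda$.

To prove the last statement, note that $\hat v_1=(\Lambda(\omega)-1)\hat u_1\ne0$. Since $\Lambda\neq1$ on $I$, (14) gives $\langle v,u\rangle\le c_5\|v\|_2^2$ with $c_5>0$. If $\|y\|_\infty$ were sufficiently small, then $\mathcal N'(0)=1$ would give $vu\ge2c_5v^2$ pointwise. This would force $v=0$, which is a contradiction.

*Step 4: Degree.* Fix $\lambda_1<1$. By Step 3, the nonzero solutions with $\lambda\le\lambda_1$ form a compact set on which $|\hat y_1|>0$. Write $y=2\varrho\cos t+q$, where $\varrho>0$ and $q$ belongs to the space $\mathcal Q$ of real, continuous, $2\pi$-periodic functions with $\hat q_0=\hat q_{\pm1}=0$. Then (13) is equivalent to $F_\lambda(\varrho,\omega,q)=0$, where
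$$F_\lambda\triangleq\Big(1-\frac{\Lambda(\omega)\hat u_1}{\varrho},\ \ q-\lambda\sum_{|m|\ge2}\Lambda(m\omega)\hat u_me^{\jmath mt}\Big).$$
With $\mathbb C$ identified with $\mathbb R^2$, this is a compact perturbation of the identity on
$$[\varrho_0,\varrho_1]\times I\times\{q\in\mathcal Q:\|q\|_\infty\le\varrho_1\}.$$
For small $\varrho_0>0$ and large $\varrho_1$, $F_\lambda$ has no zeros on the boundary of this set for any $\lambda\le\lambda_1$. Its Leray–Schauder degree is thus independent of $\lambda\in[0,\lambda_1]$.

For $\lambda=0$, this degree is the Brouwer degree of $(\varrho,\omega)\mapsto1-\Psi(\varrho)\Lambda(\omega)$ on $[\varrho_0,\varrho_1]\times I$, where
$$\Psi(\varrho)\triangleq\frac1{2\pi\varrho}\int_0^{2\pi}\mathcal N(2\varrho\cos t)\cos t\,dt$$
is the describing function. It is positive, tends to 1 as $\varrho\to0$, and tends to 0 as $\varrho\to\infty$. We may therefore assume that
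$$\Psi(\varrho_1)\Lambda(\omega_*)<1<\Psi(\varrho_0)\Lambda(\omega_*).$$
The image of the boundary of the rectangle then meets $(-\infty,0]$ only at $(\varrho_0,\omega_*)$, where it crosses the negative real axis transversally. Hence the degree is $\pm1$, and (13) has a nonzero solution for $\lambda=\lambda_1$.

Finally, let $\lambda_1\to1$. Compactness gives a solution for $\lambda=1$ with $\|y\|_\infty\ge c_4$. Since $\hat y_0=0$, this solution is nonconstant. $\square$

If $\mathcal N=\mathrm{sat}$, then the gains $\alpha_{\rm l}$ and $\alpha_{\rm u}$ also yield periodic solutions, namely, small sinusoids. For $d\ge\bar d$, the continuous-time TDL model with saturation therefore has a nonconstant periodic solution if and only if its linearization is not asymptotically stable.

## VI. Conclusions and Future Extensions

For every asymptotically stable, strictly proper, rational SISO plant, a delay of at least $50n^{1/4}T$ makes linear stability analysis exact for slope-restricted nonlinearities. For plants of large order with time constants at most $\tau$, the worst-case threshold has order $n^{5/4}\tau$ in both discrete and continuous time. For the continuous-time TDL model with a sigmoid and a sufficiently long delay, the linear stability boundary separates global stability from the existence of periodic oscillations.

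Theorem 5.1 does not assert that the periodic solution is attracting, and its bound $\bar d$ is not explicit. It remains open whether a multiple of $n^{1/4}T$ suffices for that result. The best constant in Theorem 3.4 and extensions to loops with several nonlinearities are also open.

## References

[1] J. Paredes, S. A. U. Islam, O. Kouba, and D. S. Bernstein, "A discrete-time, time-delayed Lur'e model with biased self-excited oscillations," arXiv:2003.03420, 2020.

[2] J. Paredes, O. Kouba, and D. S. Bernstein, "Self-excited dynamics of discrete-time Lur'e models with affinely constrained, piecewise-C¹ feedback nonlinearities," arXiv:2307.03851, 2023.

[3] R. E. Kalman, "Physical and mathematical mechanisms of instability in nonlinear automatic control systems," *Trans. ASME*, vol. 79, pp. 553–566, 1957.

[4] N. E. Barabanov, "On the Kalman problem," *Siberian Math. J.*, vol. 29, pp. 333–341, 1988.

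[5] G. A. Leonov and N. V. Kuznetsov, "Hidden attractors in dynamical systems," *Int. J. Bifurcation Chaos*, vol. 23, 1330002, 2013.

[6] W. P. Heath, J. Carrasco, and M. de la Sen, "Second-order counterexamples to the discrete-time Kalman conjecture," *Automatica*, vol. 60, pp. 140–144, 2015.

[7] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," arXiv:2009.02468, 2020.

[8] J. Zhang, H. Tugal, J. Carrasco, and W. P. Heath, "Absolute stability of systems with integrator and/or time delay via off-axis circle criterion," *IEEE Control Syst. Lett.*, vol. 2, pp. 411–416, 2018.

[9] J. Zhang, J. Carrasco, and W. P. Heath, "Kalman conjecture for resonant second-order systems with time delay," in *Proc. IEEE Conf. Decision and Control*, 2018.

[10] W. P. Heath, J. Carrasco, and J. Zhang, "Phase limitations of multipliers at harmonics," arXiv:2109.00744, 2021.

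[11] R. O'Shea, "An improved frequency time domain stability criterion for autonomous continuous systems," *IEEE Trans. Autom. Control*, vol. 12, pp. 725–731, 1967.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, pp. 89–108, 1968.

[13] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, pp. 539–549, 1968.

[14] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, pp. 819–830, 1997.

[15] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, pp. 855–859, 1959.

[16] A. R. Bergen and R. L. Franks, "Justification of the describing function method," *SIAM J. Control*, vol. 9, pp. 568–589, 1971.

[17] A. I. Mees and A. R. Bergen, "Describing functions revisited," *IEEE Trans. Autom. Control*, vol. 20, pp. 473–478, 1975.

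[18] G.-B. Stan and R. Sepulchre, "Analysis of interconnected oscillators by dissipativity theory," *IEEE Trans. Autom. Control*, vol. 52, pp. 256–270, 2007.

[19] S. Yanchuk and P. Perlikowski, "Delay and periodicity," *Phys. Rev. E*, vol. 79, 046221, 2009.

[20] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, pp. 413–423, 1996.
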